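\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Definition}[Proposition]{Definition}
\newtheorem{Assumption}[Proposition]{Assumption}
\newtheorem*{AssumptionC}{Assumption C}
\theoremstyle{definition}
\newtheorem{Remark}[Proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\W}{\mathbb{W}_p}
\newcommand{\Wad}{\mathbb{W}_p^{\mathrm{ad}}}
\newcommand{\Pp}{\mathcal{P}_p}
\newcommand{\dad}{\partial_x^{\mathrm{ad}}}
\newcommand{\PiM}{\Pi^{\mathrm{M}}(\mu_1,\mu_2)}
\newcommand{\LMm}{\mathcal{L}_{\mathrm{M,m}}}
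\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\bf Model Risk Static-Hedging: a Short Proof\\ by Averaging Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sauldubois computed the first-order sensitivity of a distributionally robust problem over an adapted Wasserstein ball of martingale couplings with both marginals fixed, and identified the optimal semi-static hedge. His proof constructs admissible models through an implicit function theorem in two norms. We give a short, self-contained proof of the full result. Each model that we construct has the right marginals and is almost a martingale, and an average of such models with weights $2^{-n}$ is exactly a martingale. The argument also covers optimal stopping.
\end{abstract}

\section{Introduction}

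\paragraph{Model Risk and its First-Order Sensitivity.}
Let $\mu$ be the law of the prices $(X_1,X_2)$ of an asset at two dates, and let $g(\mu)$ be the value of a position. Distributionally robust optimization (DRO) measures the risk of having chosen the wrong $\mu$ by maximizing $g$ over a ball of radius $r$ around it. The derivative of this maximum at $r=0$ was computed by Bartl, Drapeau, Ob\l\'oj \& Wiesel \cite{BDOW} for Wasserstein balls, and by Bartl \& Wiesel \cite{BW} for adapted Wasserstein balls. A Taylor expansion and H\"older's inequality bound it from above. A displacement of $\mu$ in the direction which saturates H\"older's inequality bounds it from below.

\paragraph{Hedging with Vanilla Options at Both Maturities.}
Hedging instruments act as constraints on the competing models. The martingale constraint was treated by Jiang \& Ob\l\'oj \cite{JO} and by Sauldubois \& Touzi \cite{ST}, who also fixed the first marginal. Sauldubois \cite[Proposition 3.5]{S} then settled the case where both marginals are fixed. His proof is the only one that we know.

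The difficulty is in the lower bound, because the optimal displacement $X_2+r\Theta$ respects the constraints only to first order. In \cite{S}, a correction $a(X_1)$ is added, the result is sent back to the second marginal by the quantile map, and the martingale condition becomes a nonlinear equation for the function $a$. Solving it takes most of that article. It requires G\^ateaux derivatives in a neighborhood of the origin, their continuity in two operator norms, strict contraction estimates in $\LL^\alpha$ and $\LL^\infty$, a new implicit function theorem, and four lemmas on expansions and changes of variables.

\paragraph{Our contribution: Averaging in place of solving.}
The constraints are linear in the law of the model. So we do not need a correction $a$ whose martingale defect vanishes. We only need $0$ to be an \emph{average} of the defects produced by several corrections. This follows from a single expansion at $r=0$ and a telescoping sum; see \eqref{eq:telescope}. The defect need not even be known to depend continuously on $a$. The resulting model is a mixture, whereas that of \cite{S} is the image of $\mu$ by a map; this makes no difference to the statements.

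We take from \cite{S} the quantile construction, the form of its linearization, and the use of the operator $\Id-\E_1\E_2$. What we need about them is proved here directly. The recursion behind the telescoping sum comes from the classical proof of the open mapping theorem; see Jameson \cite{J} for its formulation with convex series. Compactness of conditional expectations is a standard tool for sums of marginal spaces, as in Breiman \& Friedman \cite{BF}; see also Bickel, Ritov \& Wellner \cite{BRW}. Small martingale defects are removed by other means, for the purpose of stability, in Beiglb\"ock, Jourdain, Margheriti \& Pammer \cite{BJMP} and in Mattesini \& Wiesel \cite{MW}. The latter mix with a reference coupling and then tilt the density. This requires a martingale coupling whose density with respect to the product of the marginals is bounded below, which is not assumed here.

\section{Notations and Definitions}

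Fix $p>1$ and $p':=p/(p-1)$. Let $\Pp$ be the set of probability measures on $\R^2$ with a finite $p$-th moment. We fix $\mu\in\Pp$, with marginals $\mu_1,\mu_2$, and $X=(X_1,X_2)$ always has law $\mu$. We regard $\LL^\alpha(\mu_i)$ as the subspace of $\LL^\alpha(\mu)$ made of functions of $X_i$, and $\LL^\alpha_0(\mu_i)$ consists of its elements with mean zero. All $\LL^\alpha$ norms are written $\|\cdot\|_\alpha$, with the Euclidean norm on $\R^2$. We set
\[
\E_i:=\E[\,\cdot\,|X_i],\qquad Q:=\Id-\E_2,\qquad
\dad u:=\big(\E_1[\partial_{x_1}u],\,\partial_{x_2}u\big),
\]
as well as $\mathbf N(t):=\mathrm{sgn}(t)|t|^{p'-1}$ and $\mathbf N_{\rm ad}(x):=(\mathbf N(x_1),\mathbf N(x_2))$. A function has \emph{$p$-growth} if its absolute value is at most $C(1+|x|^p)$ for some $C$.

\begin{Definition}
A pair $(Z,Z')$ of $\R^2$-valued random variables is bi-causal if $Z_2$ and $Z_1'$ are independent given $Z_1$, and $Z_2'$ and $Z_1$ are independent given $Z_1'$. The adapted Wasserstein distance $\Wad(\nu,\nu')$ is the infimum of $\|Z'-Z\|_p$ over bi-causal pairs with $Z\sim\nu$ and $Z'\sim\nu'$.
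\end{Definition}

In particular, every pair with $Z_1=Z_1'$ is bi-causal. As in \cite{S}, the space $\Pp$ carries the topology of $\Wad$.

\begin{Definition}\label{def:derivative}
A linear functional derivative of $g:\Pp\to\R$ is a continuous map $\delta_mg:\Pp\times\R^2\to\R$, with $p$-growth in $x$ locally uniformly in the measure, such that
\[
\lim_{\lambda\searrow0}\frac{g(\nu+\lambda(\nu'-\nu))-g(\nu)}{\lambda}
=\int\delta_mg(\nu,\cdot)\,\dd(\nu'-\nu)\qquad\text{for all }\nu,\nu'\in\Pp.
\]
\end{Definition}

\section{Main Results}

Propositions \ref{prop:distance}, \ref{prop:main} and \ref{prop:stopping} below contain, respectively, Propositions 3.4, 3.5 and 3.8 of \cite{S}. The main one is Proposition \ref{prop:main}.

\begin{Assumption}\label{ass:g}
The criterion $g$ has a linear functional derivative whose gradient $\partial_x\delta_mg$ exists and is continuous on $\Pp\times\R^2$.
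\end{Assumption}

\subsection{Semi-Static Hedging}

Let $\PiM$ be the set of laws of pairs $(Z_1,Z_2)$ with $Z_i\sim\mu_i$ and $\E[Z_2|Z_1]=Z_1$. Let $\mathfrak H$ be the set of semi-static payoffs
\begin{equation}\label{eq:hedge}
u(x)=\varphi_1(x_1)+\varphi_2(x_2)+h(x_1)(x_2-x_1),\qquad \varphi_1,\varphi_2,h\in C^1_b(\R).
\end{equation}
With $B(r):=\{\mu'\in\Pp:\Wad(\mu,\mu')\le r\}$, the upper and lower DRO values are, for $r\ge0$,
\[
\overline G(r):=\inf_{u\in\mathfrak H}\ \sup_{\mu'\in B(r)}\Big\{g(\mu')+\int u\,\dd(\mu'-\mu)\Big\},
\qquad
\underline G(r):=\sup_{\mu'\in B(r)\cap\PiM}g(\mu').
\]

\begin{AssumptionC}
We have $\E_1[X_2]=X_1$, and:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\mu(\dd x)=\kappa(x_1,x_2)\,\dd x_2\,\mu_1(\dd x_1)$ for a bounded Borel function $\kappa\ge0$;
\item $\mu_2$ is carried by a compact interval $I$, on which it has a continuous density $q>0$;
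\item $\LL^1(\mu_1)\cap\LL^1(\mu_2)$ contains only the constants.
\end{enumerate}
\end{AssumptionC}

\begin{Proposition}\label{prop:distance}
Under Assumption C, there is a constant $C$ such that, for every $\Theta\in\LL^p(\mu)$, the law $\mu^{r\Theta}$ of $(X_1,X_2+r\Theta(X))$ satisfies
\[
\limsup_{r\searrow0}\frac1r\inf_{\nu\in\PiM}\Wad(\mu^{r\Theta},\nu)
\le C\big(\|\E_1\Theta\|_p+\|\E_2\Theta\|_p\big).
\]
\end{Proposition}

Let $J:=(-1,1)$ and $\LMm(T):=\big(\E_1T_1,\ \E_2T_2,\ \E_1[T_2-T_1]\big)$.

\begin{Proposition}\label{prop:main}
Let Assumptions \ref{ass:g} and C hold, and set $\psi=(\psi_1,\psi_2):=\dad\delta_mg(\mu,\cdot)$. For $f=(f_1,f_2)\in\LL^{p'}(\mu_1)\times\LL^{p'}(\mu_2)$ and $h\in\LL_0^{p'}(\mu_1)$, let
\[
U(f,h):=\|\psi+f+hJ\|_{p'}^{p'}.
\]
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The maps $\overline G$ and $\underline G$ are differentiable at $0$, and
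\[
\overline G'(0)=\underline G'(0)=\inf_{f,h}\,U(f,h)^{1/p'}.
\]
\item The function $U$ is continuous, strictly convex and coercive. It has a unique minimizer, which is characterized by
\begin{equation}\label{eq:foc}
\LMm\big(\mathbf N_{\rm ad}(\psi+f+hJ)\big)=0.
\end{equation}
\item For $p=2$, the minimizer is given by $f_1=h-\psi_1$ and $f_2=-\E_2[\psi_2+h]$, where $h$ is the solution with mean zero of
\begin{equation}\label{eq:fredholm}
h-\E_1\E_2h=\E_1\E_2\psi_2-\E_1\psi_2.
\end{equation}
This equation determines $h\in\LL^2(\mu_1)$ up to an additive constant.
\end{enumerate}
\end{Proposition}

\begin{Remark}
$\bullet$ Two further hypotheses of \cite{S} are not needed: a positive lower bound on $\kappa(X)$, and a growth bound on $\partial_x\delta_mg$.

\noindent$\bullet$ In \cite{S}, the argument of $\LMm$ in \eqref{eq:foc} is divided by its norm. We do not normalize it, so that a zero sensitivity is covered too.

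\noindent$\bullet$ One may also define $U$ with the norm $(\|\Lambda_1\|_{p'}^{p'}+\|\Lambda_2\|_{p'}^{p'})^{1/p'}$ on pairs $\Lambda$. Step 1 of the proof applies unchanged, and gives the same minimizer and the same minimum.
\end{Remark}

\subsection{Optimal Stopping}

Let now $g(\mu'):=\inf_\tau\E^{\mu'}[\ell_\tau]$, where $\tau$ ranges over the $\{1,2\}$-valued stopping times of the canonical filtration.

\begin{Assumption}\label{ass:stopping}
The payoffs $\ell_1(x_1)$ and $\ell_2(x_1,x_2)$ are $C^1$ with $p$-growth, and the optimal stopping time $\hat\tau$ under $\mu$ is almost surely unique.
\end{Assumption}

\begin{Proposition}\label{prop:stopping}
Under Assumptions \ref{ass:stopping} and C, all conclusions of Proposition \ref{prop:main} hold with $\psi=\dad\ell_{\hat\tau}:=\sum_{t=1}^2\one_{\{\hat\tau=t\}}\dad\ell_t$.
\end{Proposition}

\section{Proofs}

Assumption C is in force from now on. Since $X_1=\E_1[X_2]\in I$, the measure $\mu$ is carried by the compact set $I^2$. We choose $\kappa$ so that every $\kappa(z,\cdot)$ is a probability density vanishing outside $I$, and we set $\bar\kappa:=\sup\kappa$ and $q_*:=\min_Iq>0$. Almost everywhere,
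\begin{equation}\label{eq:conditional}
\E_1V(x_1)=\int V(x_1,y)\kappa(x_1,y)\,\dd y,\qquad
\E_2V(x_2)=\int V(z,x_2)\frac{\kappa(z,x_2)}{q(x_2)}\,\mu_1(\dd z).
\end{equation}

\subsection{A First-Order Expansion}

We call \emph{$r$-coupling} a bi-causal pair $(X,X')$ such that $\Delta:=X'-X$ satisfies $\|\Delta\|_p\le r$, and we write $\mu'$ for the law of $X'$. For $u\in C^1(\R^2)$, conditioning on $(X_1,X_1')$ gives
\begin{equation}\label{eq:causal}
\E[\nabla u(X)\cdot\Delta]=\E[\dad u(X)\cdot\Delta].
\end{equation}

\begin{Lemma}\label{lem:taylor}
The following hold as $r\searrow0$, uniformly over $r$-couplings.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $u$ is $C^1$ with $p$-growth, then $\|u(X')-u(X)-\nabla u(X)\cdot\Delta\|_1=o(r)$.
\item Under Assumption \ref{ass:g}, with $\psi=\dad\delta_mg(\mu,\cdot)$,
\begin{equation}\label{eq:expansion}
g(\mu')=g(\mu)+\E[\psi(X)\cdot\Delta]+o(r).
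\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) For each $\eps>0$ there is $C_\eps$ such that
\begin{equation}\label{eq:taylor}
|u(x+v)-u(x)-\nabla u(x)\cdot v|\le\eps|v|+C_\eps|v|^p,\qquad x\in I^2,\ v\in\R^2.
\end{equation}
For small $v$, this follows from the continuity of $\nabla u$ and the compactness of $I^2$. For the other $v$, it follows from the growth bound. The norm in (i) is therefore at most $\eps r+C_\eps r^p$, and $p>1$.

(ii) Write $u_\nu:=\delta_mg(\nu,\cdot)$ and $\nu_\lambda:=\mu+\lambda(\mu'-\mu)$. Definition \ref{def:derivative}, applied at $\nu_\lambda$ toward $\mu'$ and toward $\mu$, shows that $\lambda\mapsto g(\nu_\lambda)$ has derivative $\int u_{\nu_\lambda}\dd(\mu'-\mu)$ on $[0,1]$. By the mean value theorem,
\[
g(\mu')-g(\mu)=\E[u_\nu(X')-u_\nu(X)]\quad\text{for some }\nu=\nu_\lambda.
\]
By joint continuity of the gradient and local uniformity of the growth, the bound in \eqref{eq:taylor} also holds for $|u_\nu(x+v)-u_\nu(x)-\nabla u_\mu(x)\cdot v|$, for all $\nu$ in a neighborhood of $\mu$ depending on $\eps$. For small $r$, this neighborhood contains every $\nu_\lambda$, by Lemma \ref{lem:segment}. Take expectations and use \eqref{eq:causal}.
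\end{proof}

\subsection{The Martingale Coupling Case}

We state three lemmas, deduce the propositions from them, and then prove the lemmas. The first one concerns the linearized constraints.

\begin{Lemma}\label{lem:inverse}
For every $1\le\alpha\le\infty$, the operator $\E_1Q=\Id-\E_1\E_2$ on $\LL_0^\alpha(\mu_1)$ has a bounded inverse $R$.
\end{Lemma}

The second one produces perturbations with the right marginals. For $L>0$, let $\mathcal V_L$ be the set of Borel functions $V:\R^2\to[-L,L]$ which are $L$-Lipschitz in $x_2$. No regularity in $x_1$ is required.

\begin{Lemma}\label{lem:quantile}
For $V\in\mathcal V_L$ and $0<r<1/L$, there is a function $Y^{r,V}$ of $X$, with law $\mu_2$, such that
\[
\E_1\Big[\Big|\frac{Y^{r,V}-X_2}{r}-QV\Big|^p\Big]^{1/p}\le\eta_L(r)\quad\text{a.s.},
\]
where the number $\eta_L(r)$ does not depend on $V$ and tends to $0$ with $r$.
\end{Lemma}

The third one restores the martingale property. Let $K$ be independent of $X$, with $\PP(K=n)=2^{-n}$ for $n\ge1$. Let $\mathcal A$ be the set of functions $Y$ of $(X,K)$ such that the law of $(X_1,Y)$ belongs to $\PiM$.

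\begin{Lemma}\label{lem:average}
There is a constant $C$ such that, for every $\Theta\in\LL^p(\mu)$,
\[
\limsup_{r\searrow0}\ \inf_{Y\in\mathcal A}\Big\|\frac{Y-X_2}{r}-\Theta\Big\|_p
\le C\big(\|\E_1\Theta\|_p+\|\E_2\Theta\|_p\big).
\]
\end{Lemma}

\begin{proof}[\bf Proof of Proposition \ref{prop:distance}]
The vectors $(X_1,X_2+r\Theta)$ and $(X_1,Y)$ form a bi-causal pair, so Lemma \ref{lem:average} gives the result.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:main}]
We use only that \eqref{eq:expansion} holds with $\psi\in\LL^{p'}(\mu_1)\times\LL^{p'}(\mu)$.

\smallskip\noindent\textbf{Step 1: the optimal hedge.}
Since $Qf_2=0$, Lemma \ref{lem:inverse} gives $h=R\,\E_1Q(f_2+h)$. Hence the norm of $f+hJ=(f_1-h,f_2+h)$ controls that of $h$, and then those of $f_1$ and $f_2$. The linear map $(f,h)\mapsto f+hJ$ is thus bounded and bounded below. It follows that $U$ is continuous, strictly convex and coercive. By reflexivity, it has a unique minimizer.

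Write $\Lambda:=\psi+f+hJ$. The variable $f_1$ appears only in $\Lambda_1$, and can be chosen to cancel it. So $(f,h)$ is optimal if and only if $\Lambda_1=0$ and $(f_2,h)$ minimizes the differentiable convex function $\|\psi_2+f_2+h\|_{p'}^{p'}$. The latter means that $\mathbf N(\Lambda_2)$ is orthogonal to $\LL^{p'}(\mu_2)+\LL^{p'}_0(\mu_1)=\LL^{p'}(\mu_2)+\LL^{p'}(\mu_1)$. Optimality is therefore equivalent to
\begin{equation}\label{eq:foc2}
\Lambda_1=0,\qquad \E_2\mathbf N(\Lambda_2)=0,\qquad \E_1\mathbf N(\Lambda_2)=0,
\end{equation}
which is \eqref{eq:foc}. For $p=2$, the first two equations are the formulas for $f_1$ and $f_2$. The third then reads $\E_1Q(\psi_2+h)=0$, which is \eqref{eq:fredholm}, and Lemma \ref{lem:inverse} gives uniqueness up to a constant. This proves (ii) and (iii).

From now on, $\Lambda$ is evaluated at the minimizer, and $S:=\|\Lambda_2\|_{p'}=\min U^{1/p'}$.

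\smallskip\noindent\textbf{Step 2: the upper bound.}
The integral of $u\in\mathfrak H$ is constant on $\PiM$. Hence $g(\mu)\le\underline G(r)\le\overline G(r)$, with equalities at $r=0$.

Fix $u$ as in \eqref{eq:hedge}. It is $C^1$ with linear growth, and $\dad u=(\varphi_1',\varphi_2')+hJ$ because $\E_1[X_2-X_1]=0$. Every $\mu'\in B(r)$ comes from an $(r+r^2)$-coupling. By \eqref{eq:expansion}, Lemma \ref{lem:taylor}(i), \eqref{eq:causal} and H\"older's inequality,
\[
\overline G(r)\le g(\mu)+r\,\|\psi+(\varphi_1',\varphi_2')+hJ\|_{p'}+o(r).
\]
On $I$, the functions $\varphi_1',\varphi_2',h$ can be arbitrary polynomials, and polynomials are dense in $\LL^{p'}(\mu_i)$. Therefore $\limsup_{r\searrow0}(\overline G(r)-g(\mu))/r\le S$.

\smallskip\noindent\textbf{Step 3: the lower bound.}
If $S=0$, Step 2 already proves (i). Otherwise, let $\Theta:=S^{1-p'}\mathbf N(\Lambda_2)$. By \eqref{eq:foc2},
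\[
\|\Theta\|_p=1,\qquad \E_1\Theta=\E_2\Theta=0,\qquad \E[\psi_2\Theta]=\E[\Lambda_2\Theta]=S.
\]
Fix $0<\theta<1$. Lemma \ref{lem:average}, applied to $\theta\Theta$, gives $Y_r\in\mathcal A$ with $\|Y_r-X_2-r\theta\Theta\|_p=o(r)$. For small $r$, the pair $(X,(X_1,Y_r))$ is an $r$-coupling, so \eqref{eq:expansion} yields
\[
\underline G(r)\ge g(\mu)+\E[\psi_2\,(Y_r-X_2)]+o(r)=g(\mu)+r\theta S+o(r).
\]
Letting $r\searrow0$ and then $\theta\nearrow1$ proves (i).
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:average}]
Let $\|R\|$ be the norm of $R$ on $\LL^p_0(\mu_1)$, and $C:=1+2\|R\|$. Both sides of the inequality are Lipschitz functions of $\Theta\in\LL^p(\mu)$, so we may assume that $\Theta$ is bounded and Lipschitz. Set $\delta:=\|\E_1\Theta\|_p+\|\E_2\Theta\|_p$, fix $\eps>0$, and let
\[
\mathcal B:=\{b\in\LL_0^\infty(\mu_1):\|b\|_\infty\le\eps\}.
\]

\noindent\textbf{Step 1: every small defect is nearly attained.}
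For $b\in\mathcal B$, define $a_b:=R(b-\E_1Q\Theta)$ and $V_b(x):=\Theta(x)+a_b(x_1)$. As $\|\E_1Q\Theta\|_p\le\delta$, we have
\begin{equation}\label{eq:Vb}
\E_1QV_b=b,\qquad \|QV_b-\Theta\|_p\le\|\E_2\Theta\|_p+2\|a_b\|_p\le C(\delta+\eps).
\end{equation}
The operator $R$ is bounded on $\LL^\infty_0(\mu_1)$. So the $a_b$ have uniformly bounded Borel representatives, and all $V_b$ belong to one class $\mathcal V_L$. Take any $r<1/L$ so small that $\eta_L(r)\le\eps/2$, and set
\[
Y_b:=Y^{r,V_b},\qquad d(b):=\frac1r\,\E_1[Y_b-X_2].
\]
The defect $d(b)$ has mean zero, because $Y_b$ and $X_2$ have the same law. By Lemma \ref{lem:quantile}, Jensen's inequality and \eqref{eq:Vb}, for all $b\in\mathcal B$,
\begin{equation}\label{eq:defect}
\|d(b)-b\|_\infty\le\frac\eps2,\qquad
\Big\|\frac{Y_b-X_2}{r}-\Theta\Big\|_p\le C(\delta+\eps)+\frac\eps2.
\end{equation}

\noindent\textbf{Step 2: the defects average to zero.}
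Let $b_1:=0$ and $b_{n+1}:=2(b_n-d(b_n))$. By the first inequality in \eqref{eq:defect}, this sequence stays in $\mathcal B$. Hence, in $\LL^\infty(\mu_1)$,
\begin{equation}\label{eq:telescope}
\sum_{n\ge1}2^{-n}d(b_n)=\sum_{n\ge1}\big(2^{-n}b_n-2^{-n-1}b_{n+1}\big)=0.
\end{equation}
Set $Y:=Y_{b_K}$. It has law $\mu_2$, as every $Y_{b_n}$ does, and
\[
\E[Y|X_1]=X_1+r\sum_{n\ge1}2^{-n}d(b_n)=X_1.
\]
Thus $Y\in\mathcal A$. Conditioning on $K$ shows that $Y$ also satisfies the second inequality in \eqref{eq:defect}. Let $r\searrow0$ and then $\eps\searrow0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:quantile}]
The distribution function $F$ of $\mu_2$ is a $C^1$ diffeomorphism from $I$ onto $[0,1]$. Let $Z:=X_2+rV(X)$, with distribution function $F_Z$. Since $rL<1$, each map $y\mapsto y+rV(z,y)$ is an increasing bijection of $\R$. So $Z$ has no atoms, $F_Z(Z)$ is uniform, and
\[
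Y^{r,V}:=F^{-1}(F_Z(Z))\quad\text{has law }\mu_2.
\]

Fix $x\in I^2$. For each $z$, the set $\{y:y+rV(z,y)\le x_2+rV(x)\}$ is a half-line $(-\infty,x_2+rs(z)]$, where $s(z)=V(x)-V(z,x_2+rs(z))$. In particular,
\[
|s(z)|\le2L,\qquad \big|s(z)-\big(V(x)-V(z,x_2)\big)\big|\le2L^2r.
\]
Conditioning on the first coordinate, we obtain
\[
\xi:=F_Z(x_2+rV(x))-F(x_2)=r\int\!\!\int_0^{s(z)}\kappa(z,x_2+rt)\,\dd t\,\mu_1(\dd z),
\]
so $|\xi|\le2L\bar\kappa r$. In the double integral, replace $\kappa(z,x_2+rt)$ by $\kappa(z,x_2)$, and then $s(z)$ by $V(x)-V(z,x_2)$. By \eqref{eq:conditional}, the result is $q(x_2)QV(x)$ for $\mu$-almost every $x$. The errors made in these two replacements give
\[
\Big|\frac\xi r-q(x_2)QV(x)\Big|\le\omega_r(x_2)+2L^2\bar\kappa r,
\]
where
\[
\omega_r(y):=\int\!\!\int_{-2L}^{2L}|\kappa(z,y+rt)-\kappa(z,y)|\,\dd t\,\mu_1(\dd z).
\]
The derivative of $F^{-1}$ is uniformly continuous, so $F^{-1}(F(x_2)+\xi)=x_2+\xi/q(x_2)+o(r)$, uniformly in $x$ and $V$. With the same uniformity,
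\[
\Big|\frac{Y^{r,V}-X_2}{r}-QV\Big|\le\frac{\omega_r(X_2)}{q_*}+o(1)\quad\text{a.s.}
\]
The function $\omega_r$ does not depend on $V$ and is bounded by $4L\bar\kappa$. Moreover $\int\omega_r(y)\,\dd y\to0$, by continuity of translations in $\LL^1(\R)$ for each density $\kappa(z,\cdot)$, and dominated convergence in $(t,z)$. Therefore $\E_1[\omega_r(X_2)^p]\le\bar\kappa\int\omega_r(y)^p\,\dd y\to0$, which concludes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:inverse}]
The operator $P:=\E_1\E_2$ preserves means. By \eqref{eq:conditional}, it acts on $\LL^1(\mu_1)$ through the kernel
\[
k(x_1,z)=\int_I\kappa(x_1,y)\frac{\kappa(z,y)}{q(y)}\,\dd y\in[0,\bar\kappa/q_*].
\]
So $P$ is bounded from $\LL^1_0(\mu_1)$ to $\LL_0^\infty(\mu_1)$, and it is Hilbert--Schmidt, hence compact, on $\LL^2_0(\mu_1)$.

If $h\in\LL_0^2(\mu_1)$ and $Ph=h$, then $\|h-\E_2h\|_2^2=\E[h(h-Ph)]=0$. Thus $h$ is also a function of $X_2$, and $h=0$ by Assumption C(iii). By the Fredholm alternative, $\Id-P$ has a bounded inverse $R_2$ on $\LL_0^2(\mu_1)$. Then $R:=\Id+P+PR_2P$ is bounded on every $\LL^\alpha_0(\mu_1)$, and its product with $\Id-P$, in either order, is $\Id-P^2+P^2=\Id$.
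\end{proof}

\subsection{The Optimal Stopping Case}

\begin{proof}[\bf Proof of Proposition \ref{prop:stopping}]
It suffices to check \eqref{eq:expansion}. Given an $r$-coupling, set $w:=\ell_2-\ell_1$, $D:=\E_1w$ and $D':=\E[w(X')|X_1']$. Then
\[
g(\mu)=\E[\ell_1(X_1)+D\wedge0],\qquad g(\mu')=\E[\ell_1(X_1')+D'\wedge0].
\]
Uniqueness of $\hat\tau$ means that $D\ne0$ a.s., and then $\{\hat\tau=2\}=\{D<0\}$. Bi-causality gives $D'-D=\E[w(X')-w(X)|X_1,X_1']$. So, by Lemma \ref{lem:taylor}(i), $\|D'-D-H\|_1=o(r)$, where $H:=\E[\nabla w(X)\cdot\Delta|X_1,X_1']$ satisfies $\|H\|_p\le cr$ with $c:=\max_{I^2}|\nabla w|$. Now
\[
\big|(D+H)\wedge0-D\wedge0-H\one_{\{D<0\}}\big|\le|H|\one_{\{|D|\le|H|\}},
\]
and $\PP(|D|\le|H|)\le\PP(|D|\le\sqrt r)+c\sqrt r\to0$. By H\"older's inequality, the right-hand side of the display has expectation $o(r)$. Applying Lemma \ref{lem:taylor}(i) to $\ell_1$ as well, we get, uniformly over $r$-couplings,
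\[
g(\mu')-g(\mu)=\E\big[(\nabla\ell_1+\one_{\{D<0\}}\nabla w)(X)\cdot\Delta\big]+o(r).
\]
Conditioning on $(X_1,X_1')$ as in \eqref{eq:causal} gives \eqref{eq:expansion} with $\psi=\dad\ell_{\hat\tau}$.
\end{proof}

\appendix
\section{Segments in the Adapted Topology}

The following fact was used in Lemma \ref{lem:taylor}(ii), and matters only for nonlinear $g$. It is an instance of the known agreement between causal and adapted convergence; see Backhoff-Veraguas, Bartl, Beiglb\"ock \& Eder \cite{BBBE} and Pammer \cite{P}. For completeness we give a proof, based on the modulus of continuity idea of Eder \cite{E}.

\begin{Lemma}\label{lem:segment}
As $r\searrow0$, $\Wad(\mu,\mu+\lambda(\mu'-\mu))\to0$, uniformly over $r$-couplings and $\lambda\in[0,1]$.
\end{Lemma}

\begin{proof}
Using an independent coin, let $Z:=X'$ with probability $\lambda$, and $Z:=X$ otherwise. Then $Z$ has law $\nu:=\mu+\lambda(\mu'-\mu)$, and $\|Z-X\|_p\le r$. Write $\mu^z,\nu^z$ for the conditional laws of the second coordinate, $\rho$ for the law of $X_2$ given $Z_1$, and $\W$ for the Wasserstein distance on $\R$. Keep the pair $(X_1,Z_1)$ and, conditionally on it, couple $\mu^{X_1}$ and $\nu^{Z_1}$ by their quantiles. This coupling is bi-causal, so
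\[
\Wad(\mu,\nu)\le r+\|\W(\mu^{X_1},\nu^{Z_1})\|_p\le2r+\|\W(\mu^{X_1},\rho)\|_p,
\]
where we used $\W(\rho,\nu^{Z_1})^p\le\E[\,|X_2-Z_2|^p\,|Z_1]$.

Let $\tilde X_1$ be a conditionally independent copy of $X_1$ given $Z_1$. Then $\tilde X_1\sim\mu_1$ and $\|\tilde X_1-X_1\|_p\le2r$. The law of $X_2$ given $(X_1,Z_1)$ is $\mu^{X_1}$, so $\rho=\E[\mu^{X_1}|Z_1]=\E[\mu^{\tilde X_1}|X_1,Z_1]$. By convexity of the optimal transport cost,
\[
\E\big[\W(\mu^{X_1},\rho)^p\big]\le\E\big[\W(\mu^{X_1},\mu^{\tilde X_1})^p\big].
\]
By Lusin's theorem, for each $\eps>0$, the map $z\mapsto\mu^z$ is uniformly continuous for $\W$ on a compact set of $\mu_1$-measure at least $1-\eps$. The last expectation is thus at most $2\eps\,\mathrm{diam}(I)^p+o(1)$, uniformly in $\lambda$ and in the coupling. Let $\eps\searrow0$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BBBE} J. Backhoff-Veraguas, D. Bartl, M. Beiglb\"ock \& M. Eder. All adapted topologies are equal. \emph{Probab. Theory Related Fields} 178 (2020), 1125--1172.

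\bibitem{BDOW} D. Bartl, S. Drapeau, J. Ob\l\'oj \& J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. \emph{Proc. R. Soc. A} 477 (2021), 20210176.

\bibitem{BW} D. Bartl \& J. Wiesel. Sensitivity of multiperiod optimization problems with respect to the adapted Wasserstein distance. \emph{SIAM J. Financial Math.} 14 (2023), 704--720.

\bibitem{BJMP} M. Beiglb\"ock, B. Jourdain, W. Margheriti \& G. Pammer. Approximation of martingale couplings on the line in the weak adapted topology. arXiv:2101.02517.

\bibitem{BRW} P. J. Bickel, Y. Ritov \& J. A. Wellner. Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Ann. Statist.} 19 (1991), 1316--1346.

\bibitem{BF} L. Breiman \& J. H. Friedman. Estimating optimal transformations for multiple regression and correlation. \emph{J. Amer. Statist. Assoc.} 80 (1985), 580--598.

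\bibitem{E} M. Eder. Compactness in adapted weak topologies. arXiv:1905.00856.

\bibitem{J} G. J. O. Jameson. Convex series. \emph{Proc. Cambridge Philos. Soc.} 72 (1972), 37--47.

\bibitem{JO} Y. Jiang \& J. Ob\l\'oj. Sensitivity of causal distributionally robust optimization. arXiv:2408.17109.

\bibitem{MW} F. Mattesini \& J. Wiesel. On the continuity of martingale optimal transport in higher dimensions. arXiv:2611.16429.

\bibitem{P} G. Pammer. A note on the adapted weak topology in discrete time. arXiv:2205.00989.

\bibitem{S} N. Sauldubois. Model risk static-hedging a constrained distributionally robust optimization approach. arXiv:2601.20139. Statement numbers refer to the version dated October 2, 2026.

\bibitem{ST} N. Sauldubois \& N. Touzi. First-order martingale model risk and semi-static hedging. arXiv:2410.06906.

\end{thebibliography}

\end{document}
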